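# What QPALM Computes on an Infeasible Quadratic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** An augmented Lagrangian method with a single penalty parameter is known to approach the least-squares violation of inconsistent constraints. The solver QPALM instead keeps one penalty per constraint and raises it in proportion to that constraint's residual. We show that this rule, when the penalties are not capped, changes the problem being solved. If the growth factor is large enough and the decrease test strict enough, the residuals converge R-linearly to the *lexicographic minimax* violation. The iterates converge to the minimizer of the proximal objective among the points with this violation. The normalized multiplier increments converge to a Farkas certificate of largest margin, whose support is generically a minimal infeasible subsystem. The thresholds depend only on the constraints, and no convexity, constraint qualification, nondegeneracy or boundedness is assumed. For equality constraints every growth factor is covered, and we find the sharp level down to which violations are resolved. We also show that the default decrease test can make the iterates oscillate forever, and give a one-line remedy.

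## 1. Introduction

We study quadratic programs

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)=\tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad Ax\in C=\prod_{i=1}^m[\ell_i,u_i]\tag{QP}
$$

whose constraints have no solution. The symmetric matrix $Q$ may be indefinite, and the intervals are nonempty and possibly unbounded. On such a problem one would like a solver to return a sensible compromise and to indicate which constraints are in conflict.

For the augmented Lagrangian method (ALM) with a scalar penalty, the compromise is well understood. Chiche and Gilbert [4] proved that on convex QPs it solves the problem obtained by shifting the constraints by the smallest amount in the Euclidean norm. Dai and Zhang [6] and Andrews, Carpentier and Taylor [1] extended this to general convex programs. For the alternating direction method, Banjac et al. [2] showed that multiplier increments yield certificates of infeasibility. In these results the relative weights of the constraints are fixed.

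The solver QPALM of Hermans, Themelis and Patrinos [8] chooses the weights by feedback. If $r^k$ is the constraint residual, the penalty of row $i$ is updated by

$$
\frac{\sigma_i^{k+1}}{\sigma_i^k}=
\begin{cases}
1&\text{if }|r_i^{k+1}|<\theta|r_i^k|,\\[2pt]
\max\Bigl\{1,\ \Delta\dfrac{|r_i^{k+1}|}{\|r^{k+1}\|_\infty}\Bigr\}&\text{otherwise,}
\end{cases}\tag{1.1}
$$

up to a numerical cap that we omit. Its authors credit this rule with much of the solver's robustness [8, §5.3.1]. To our knowledge, nobody has asked what it converges to when the constraints are inconsistent.

Our starting point is that (1.1) resembles Lawson's algorithm for Chebyshev approximation [10, 14], which multiplies least-squares weights by the absolute residuals. Cline [5] proved linear convergence of that algorithm in its classical setting, and Ene and Vladu [7] gave complexity bounds for a thresholded reweighting scheme. These analyses do not apply here. There is an objective, the minimax point need not be unique, and the inequality rows carry unbounded multipliers that remember all earlier weights.

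The resemblance nevertheless predicts the answer. For the constraints $x\le0$, $x\ge1$, $x\ge0.8$, least squares gives $x=0.6$ and a certificate involving all three rows. With suitable parameters, rule (1.1) gives $x=0.5$ and a certificate involving only the first two.

### 1.1. Contributions

1. We prove global R-linear convergence of the residuals, iterates and certificates, and identify their limits (Theorem 3.4 and Corollary 3.5).
2. For arbitrary parameters, we show that if the residuals converge, their limit agrees with the lexicographic minimax violation above $1/\Delta$ times its largest entry (Proposition 2.3). This level cannot be lowered (Example 4.1).
3. We show that a restriction on $\theta$ is necessary, since the default values $\theta=1/4$, $\Delta=100$ can prevent convergence (Example 4.2). A small change in the test removes the restriction.

### 1.2. Notation

The rows of $A$ are $a_i^\top$, and index sets in subscripts select rows or entries. We write $\Pi$ for Euclidean projection, $\|x\|_M^2=x^\top Mx$, and $[t]_+=\max\{t,0\}$. The bounds of row $i$ are $b_i(1)=u_i$ and $b_i(-1)=\ell_i$. The support function of $C$ is $h(y)=\sum_ih_i(y_i)$.

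The symbol $\mathcal E_k$ stands for any sequence whose norm is $O(t^k)$ for some $t<1$, and may change between occurrences. A sequence $(w^k)$ is *subexponential* if $\limsup\|w^k\|^{1/k}\le1$. In that case $\|w^k\|\mathcal E_k=\mathcal E_k$.

### 1.3. Strict violation and optimal certificates

Let $v(x)=Ax-\Pi_C(Ax)$. We assume throughout that

$$\nu:=\min_x\|v(x)\|_\infty>0 .$$

Let $X^\star$ be the set of points at which the list of the numbers $|v_i(x)|$, sorted decreasingly, is lexicographically smallest. It is nonempty, because it is obtained by successively minimizing the sums of the $1,2,\dots,m$ largest violations, and these are linear programs.

The map $v$ is constant on $X^\star$. Otherwise, passing to the midpoint of two minimizers would reduce the largest violation among the rows where they differ and leave the other rows unchanged. We call this constant $r^\star$ the *strict violation*. It corresponds to Rice's strict approximation [13] and to Schmeidler's nucleolus [18].

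A *certificate* is a vector $\lambda$ with $A^\top\lambda=0$, $\|\lambda\|_1=1$ and $h(\lambda)<0$. Taking $x\in X^\star$ gives $h(\lambda)\ge\langle\lambda,Ax-r^\star\rangle\ge-\nu$. We call $\lambda$ *optimal* if $h(\lambda)=-\nu$.

### 1.4. Paper outline

Section 2 states the algorithm, bounds its iterates and identifies its possible limits. Section 3 proves convergence, one violation level at a time. Section 4 discusses the parameters, and Section 5 concludes. The proof of the a priori bounds is in the appendix.

## 2. Proximal ALM with adaptive penalties

We consider [8, Alg. 1] with rule (1.1), and write $\Sigma_k=\operatorname{diag}(\sigma^k)$.

> **Algorithm 1.** Choose $\hat x^0$, $y^0$, $r^0$, $\sigma^0>0$, $\delta_0,\varepsilon_0>0$, $\rho\in(0,1)$, $\Delta>1$, $\theta\in[0,1)$, and $\Sigma_{\rm x}\succ0$ with $H:=Q+\Sigma_{\rm x}^{-1}\succ0$. For $k=0,1,\dots$:
>
> 1. Find $x^{k+1}$ such that, with
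> $$z^{k+1}=\Pi_C(Ax^{k+1}+\Sigma_k^{-1}y^k),\quad r^{k+1}=Ax^{k+1}-z^{k+1},\quad y^{k+1}=y^k+\Sigma_kr^{k+1},$$
> one has $\|\nabla f(x^{k+1})+\Sigma_{\rm x}^{-1}(x^{k+1}-\hat x^k)+A^\top y^{k+1}\|\le\delta_0\rho^k$.
> 2. If $\|r^{k+1}\|_{\Sigma_k}\le\varepsilon_k$, set $\hat x^{k+1}=x^{k+1}$ and $\varepsilon_{k+1}=\rho\varepsilon_k$. Otherwise leave both unchanged.
> 3. Update the penalties by (1.1).

Since $\|r^k\|_\infty\ge\nu$ for $k\ge1$, the test in step 2 succeeds only finitely often. Let $\hat x$ be the final center. The function $F=f+\frac12\|\cdot-\hat x\|^2_{\Sigma_{\rm x}^{-1}}$ is strongly convex, and

$$\nabla F(x^k)+A^\top y^k=\mathcal E_k.\tag{2.1}$$

Put $\delta y^k=y^k-y^{k-1}$. For $k\ge1$ we have $z^k\in\partial h(y^k)$, which has two consequences.

**(F1)** If $y_i^k$ has sign $s\ne0$, then $z_i^k=b_i(s)$. This applies for all large $k$ if $r_i^k$ has a nonzero limit of sign $s$, because then $sy_i^k\to\infty$.

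**(F2)** If $t\neq0$ lies strictly between $y_i^k$ and $y_i^{k+1}$, then $h_i'(t)$ is a finite bound of row $i$ and

$$\frac{a_i^\top x^{k+1}-h_i'(t)}{r_i^{k+1}}\ge1 .$$

Indeed, monotonicity of $\partial h_i$ gives $(z_i^{k+1}-h_i'(t))\,r_i^{k+1}\ge0$.

### 2.1. A priori bounds

Let $\mathcal A$ be the finite family of nonempty intersections of sets $\{x:a_i^\top x=b\}$, where $b$ is a finite bound of row $i$. We include $\mathbb R^n$. Define

$$R=2\max\bigl\{|a_i^\top\Pi_L(0)-b|:\ L\in\mathcal A,\ b\text{ a finite bound of row }i\bigr\},\qquad\chi=R/\nu\ge2.$$

**Lemma 2.1 (Boundedness).** *The sequences $(x^k)$ and $(A^\top y^k)$ are bounded, and $\limsup\|r^k\|_\infty\le R/2$.*

*Proof.* See Appendix A. ∎

### 2.2. Identification of limits

The next lemma adapts Kohlberg's criterion for the nucleolus [9], with the penalties supplying the balancing weights.

**Lemma 2.2.** *Let $\bar r=v(\bar x)$ and $\tau\ge0$. Suppose that every row with $|\bar r_i|>\tau$ satisfies*

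$$r_i^k\to\bar r_i,\qquad\sigma_i^k\to\infty,\qquad\sigma_j^k/\sigma_i^k\to0\ \text{ whenever }|\bar r_j|<|\bar r_i|.$$

*Then $\bar r_i=r_i^\star$ whenever $\max\{|\bar r_i|,|r_i^\star|\}>\tau$.*

*Proof.* Suppose $P=\{i:\bar r_i\ne r_i^\star\}$ is nonempty, and put $t=\max_{i\in P}|\bar r_i|$. Lexicographic minimality gives $\max_{i\in P}|r_i^\star|\le t$, so it suffices to exclude $t>\tau$.

Assume $t>\tau$. Let $I=\{i:|\bar r_i|\ge t\}$ and $d=x-\bar x$ with $x\in X^\star$. For $i\in I\setminus P$ we have $a_i^\top d=0$. For $i$ in the nonempty set $I\cap P$ we have $\bar r_i(r_i^\star-\bar r_i)<0$, and hence $\bar r_ia_i^\top d<0$. By Lemma 2.1,

$$\sum_i\sigma_i^kr_i^{k+1}a_i^\top d=\langle A^\top\delta y^{k+1},d\rangle=O(1).$$

The terms indexed by $I$ are eventually nonpositive. Any term indexed by $I\cap P$ tends to $-\infty$ and dominates all terms outside $I$. This is a contradiction. ∎

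**Proposition 2.3 (Limits for arbitrary parameters).** *Let $\Delta>1$ and $\theta\in[0,1)$. If $r^k\to\bar r$, then $\|\bar r\|_\infty=\nu$, and $\bar r_i=r_i^\star$ whenever either has modulus greater than $\nu/\Delta$.*

*Proof.* By (F1), $\bar r=v(\bar x)$ for any cluster point $\bar x$ of $(x^k)$. A row with $\bar r_i\ne0$ eventually takes the second branch of (1.1). Hence, for every row, $\sigma_i^{k+1}/\sigma_i^k\to\max\{1,|\bar r_i|/\tau\}$ with $\tau=\|\bar r\|_\infty/\Delta$. Lemma 2.2 now applies. ∎

## 3. Convergence

In this section we assume $\theta\le1/(\chi\Delta)$. For large $k$, Lemma 2.1 shows that a row in the first branch of (1.1) has $|r_i^{k+1}|<\theta R\le\nu/\Delta$. Both branches then give the factor $1$. After discarding finitely many iterations, we may therefore assume that $\nu\le\|r^k\|_\infty\le R$ and $z^k\in\partial h(y^k)$ for all $k\geq0$, and that

$$\sigma_i^k=\sigma_i^{k-1}\max\{1,\kappa_k|r_i^k|\},\qquad\kappa_k:=\frac{\Delta}{\|r^k\|_\infty}\in\Bigl[\frac\Delta R,\frac\Delta\nu\Bigr].\tag{3.1}$$

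We need one more constant. Let $\mathcal F$ be the smallest family of affine sets that contains $\mathbb R^n$ and has the following property. If $L\in\mathcal F$, $I$ is a set of rows, $s\in\{\pm1\}^I$, and

$$\{x\in L:\ a_i^\top x=b_i(s_i)+\mu s_i\ \text{ for all }i\in I\}\tag{3.2}$$

is nonempty for exactly one $\mu\in\mathbb R$, then that nonempty set belongs to $\mathcal F$. This family is finite, since each member has finitely many successors and a proper successor has smaller dimension.

Partition each $L\in\mathcal F$ according to the signs, in $\{-,0,+\}$, of all the numbers $a_i^\top x-b$ with $b$ a finite bound of row $i$. Choose one *representative* in each class. Let $\gamma>0$ be the smallest nonzero value of $|a_i^\top\xi-b|$ over all representatives $\xi$, and set

$$\Delta_0=(3\chi R/\gamma)^2 .$$

Like $\chi$, this number depends only on $(A,\ell,u)$. We treat two cases.

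- **Case (a):** all constraints are equalities, and $\Delta>1$ is arbitrary.
- **Case (b):** the constraints are arbitrary, and $\Delta\ge\Delta_0$.

Call a set of rows $U$ *settled* if $A_Ux^k$ converges R-linearly and

$$L_U:=\{x:A_Ux=\lim_kA_Ux^k\}\in\mathcal F.$$

The empty set is settled. Given a settled set $U$, we write $J$ for its complement and $S_k=\sum_{i\in J}\sigma_i^k$.

If $(d^k)$ is bounded and $A_Ud^k=\mathcal E_k$, then

$$\langle y_J^k,A_Jd^k\rangle=O(1)+\|y_J^k\|\mathcal E_k,\tag{3.3}$$

and the same holds with $\delta y^k$ in place of $y^k$. To see this, write $d^k=\tilde d^k+\mathcal E_k$ with $A_U\tilde d^k=0$, and note that $\langle y_J^k,A_J\tilde d^k\rangle=\langle A^\top y^k,\tilde d^k\rangle$ is bounded.

### 3.1. Growth of the penalties

We first show that in case (b) exponential growth cannot be slow. This will limit the influence of old multipliers.

**Lemma 3.1.** *Let $U$ be settled and $\Delta\ge\Delta_0$. If $\liminf S_k^{1/k}>1$, then $\liminf S_k^{1/k}\ge4\chi^2$.*

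*Proof.* Put

$$t_k=\|\delta y_J^k\|_1^{1/2},\qquad P_k=\sum_{j=1}^kt_j,\qquad T_k=\sum_{j=1}^kt_j^2 .$$

By (3.1), $S_k\le S_0+(\Delta/\nu)T_k$, so $T_k$ grows exponentially. Fix $\bar x\in L_U$ and define $\phi_k=\langle y_J^k,A_J\bar x\rangle-\sum_{i\in J}h_i(y_i^k)$.

We first bound $\phi_k$ from below. Let $\xi$ represent the class of $\Pi_{L_U}(x^{k+1})$. Since $A_U(\bar x-\xi)=0$,

$$\phi_{k+1}-\phi_k=O(1)+\sum_{i\in J}\int_{y_i^k}^{y_i^{k+1}}\bigl(a_i^\top\xi-h_i'(t)\bigr)\,dt .$$

If $|r_i^{k+1}|>\|a_i\|\operatorname{dist}(x^{k+1},L_U)$, then by (F2) the integrand has the sign of $r_i^{k+1}$. The integral is then at least $\gamma|\delta y_i^{k+1}|$. For the other rows, $\delta y_i^{k+1}=S_k\mathcal E_k$ and the integrand is bounded. Hence

$$\phi_{k+1}-\phi_k\ge\gamma t_{k+1}^2-O(1)-S_k\mathcal E_k .$$

Since $S_k$ is nondecreasing and grows exponentially, the errors sum to $o(S_k)$. Thus $\phi_k\ge(\gamma-o(1))T_k$.

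For the upper bound, $z^{k+1}\in C$ and (3.3) give

$$\phi_k\le\langle y_J^k,A_J\bar x-z_J^{k+1}\rangle\le\|y_J^k\|_{\Sigma_k^{-1}}\|r_J^{k+1}\|_{\Sigma_k}+o(T_k),$$

where $\Sigma_k$ is restricted to $J$. By (3.1), $|\delta y_i^j|\le(R/\Delta)\sigma_i^k$ for $j\le k$. Consequently

$$\|y_J^k\|_{\Sigma_k^{-1}}\le O(1)+\sqrt{R/\Delta}\,P_k,\qquad\|r_J^{k+1}\|_{\Sigma_k}\le\sqrt R\,t_{k+1}.$$

Let $K=2\chi+1$, so that $K<3\chi\le\gamma\sqrt\Delta/R$. Comparing the two bounds on $\phi_k$ gives $KT_k\le t_{k+1}P_k$ for large $k$.

Now put $\pi_k=T_k/P_k^2$ and $\omega_k=t_{k+1}/P_k\ge K\pi_k$. Then

$$\pi_{k+1}=\frac{\pi_k+\omega_k^2}{(1+\omega_k)^2}\ge\frac{\pi_k+K^2\pi_k^2}{(1+K\pi_k)^2},$$

because the middle expression increases with $\omega_k$ when $\omega_k\ge\pi_k$. The right side is a continuous increasing function of $\pi_k$, and it exceeds $\pi_k$ on $(0,1-2/K)$. Hence $\liminf\pi_k\ge1-2/K$, and so $\liminf P_{k+1}/P_k\ge K-1=2\chi$. The claim follows from $P_k\le k\sqrt{RS_k}$. ∎

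### 3.2. Convergence of one level

The next lemma is the main step. We read a violation level off the growth rate of the unsettled penalties, and then show that some residuals converge to that level. The potential in the proof extends the alternating-minimization functional of reweighted least squares (see [19, §4.2]). Its use together with an error bound follows the pattern of Luo and Tseng [11].

**Lemma 3.2 (One more level).** *In case (a) or (b), let $U$ be settled and $\liminf S_k^{1/k}>1$. For $\mu\ge0$ put*

$$g_k=\max\{1,\kappa_k\mu\},\qquad\Gamma_k(\mu)=g_1\cdots g_k,\qquad\Gamma_0(\mu)=1.$$

*There is $\mu>0$ for which the following hold:*

1. *$\liminf\Gamma_k(\mu)^{1/k}>1$, and $\sigma_J^k/\Gamma_k(\mu)$ converges R-linearly to some $\bar w\ne0$;*
2. *for each $i\in I:=\operatorname{supp}\bar w$ there is $s_i\in\{\pm1\}$ with $r_i^k=\mu s_i+\mathcal E_k$;*
3. *$U\cup I$ is settled.*

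*Proof.* **Step 1: normalization.** The function $\mu\mapsto\limsup\frac1k\log(S_k/\Gamma_k(\mu))$ is Lipschitz continuous, positive at $0$, and nonpositive at $R$. Let $\mu\in(0,R]$ be a zero, and write $\Gamma_k=\Gamma_k(\mu)$ and $w^k=\sigma_J^k/\Gamma_k$. Then

$$\limsup\|w^k\|^{1/k}=1,\qquad\liminf\Gamma_k^{1/k}\ge\liminf S_k^{1/k}>1.\tag{3.4}$$

Since $1\le g_k\le\chi\Delta$, there is $c_0>0$ such that, for all large $k$, at least $c_0k$ indices $j\le k$ satisfy $g_j\ge1+c_0$. Call these indices *good*.

In case (a), set $\lambda^{k+1}=\delta y_J^{k+1}/\Gamma_k$ and $\beta_k=0$. In case (b), set

$$\Lambda_k=\Gamma_0+\dots+\Gamma_k,\qquad\lambda^{k+1}=y_J^{k+1}/\Lambda_k,\qquad\beta_k=\Lambda_{k-1}/\Lambda_k .$$

In both cases, for $k\ge1$,

$$\lambda_i^{k+1}=\beta_k\lambda_i^k+(1-\beta_k)w_i^kr_i^{k+1},\qquad\beta_k+g_{k+1}\beta_k^2\le\tfrac12.\tag{3.5}$$

Only the inequality in case (b) needs proof. Lemma 3.1 and (3.4) give $\mu\Delta/\nu\ge4\chi^2$, so $\underline g:=\mu\Delta/R\ge4\chi$. We have $\underline g\le g_k\le\chi\underline g$ and $\beta_k\le1/\underline g$. The left side is therefore at most $(1+\chi)/\underline g\le\frac12$.

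By (3.5), $(\lambda^k)$ is subexponential. Thus (3.3) and (3.4) give

$$\langle\lambda^k,A_Jd^k\rangle=\mathcal E_k\quad\text{whenever $(d^k)$ is bounded and }A_Ud^k=\mathcal E_k.\tag{3.6}$$

Also $\langle\lambda^k,z_J^k-z_J^{k+1}\rangle\ge0$. In case (a) this holds because $z^k$ is constant, and in case (b) because $z^k\in\partial h(y^k)$. Taking $d^k=x^{k+1}-x^k$, we obtain

$$\langle\lambda^k,r_J^k\rangle\le\langle\lambda^k,r_J^{k+1}\rangle+\mathcal E_k.\tag{3.7}$$

**Step 2: ascent.** Define

$$W_k=\sum_{i\in J}\Bigl(2r_i^k\lambda_i^k-\frac{(\lambda_i^k)^2}{w_i^k}-\mu^2w_i^k\Bigr).$$

For given $i$ and $k$, abbreviate $w=w_i^k$, $r=r_i^{k+1}$, $\kappa=\kappa_{k+1}$, $g=g_{k+1}$, $\beta=\beta_k$, and

$$G=\max\{1,\kappa|r|\},\qquad\alpha=\frac{G-g}{\kappa},\qquad e=\frac{\lambda_i^k}{w}-r,\qquad p=r+\beta e .$$

Then $\lambda_i^{k+1}=wp$ and $w_i^{k+1}=wG/g$. Hence

$$W_{k+1}=\sum_{i\in J}w\,\Phi,\qquad\Phi:=2rp-\frac gGp^2-\frac Gg\mu^2,$$

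while (3.7) gives $W_k\le\sum_{i\in J}w(r^2-e^2-\mu^2)+\mathcal E_k$. Expanding $p$ yields the identity

$$\Phi-(r^2-e^2-\mu^2)=(G-g)\Bigl(\frac{r^2}G-\frac{\mu^2}g\Bigr)+2\beta\,\frac{\kappa r}{G}\,\alpha e+\Bigl(1-\frac gG\beta^2\Bigr)e^2 .$$

The first term is at least $\alpha^2$. Indeed, both $G$ and $r^2/G-G/\kappa^2=\min\{r^2-\kappa^{-2},0\}$ are nondecreasing in $|r|$, and $G=g$ at $|r|=\mu$. Since $\kappa|r|\le G$ and $G\ge1$, the whole right side is at least $(1-\beta)\alpha^2+(1-\beta-g\beta^2)e^2$. By (3.5),

$$W_{k+1}\ge W_k+\tfrac12D_k-\mathcal E_k,\qquad D_k:=\sum_{i\in J}w(\alpha^2+e^2).\tag{3.8}$$

**Step 3: error bound.** We claim that there is $M$ such that

$$|W_{k+1}|\le MD_k+\mathcal E_k\quad\text{whenever $k+1$ is good.}\tag{3.9}$$

Fix $0<\eta\le\min\{\mu/2,\ c_0\nu/\Delta\}$ and let $N=\{i\in J:|\alpha|<\eta,\ |e|<\eta\}$. For $i\in N$ we have $G=g+\kappa\alpha>1$. Thus $G=\kappa|r|$, $g=\kappa\mu$ and $\alpha=|r|-\mu$. In particular $|r|>\mu/2>|e|$, so $p$ and $r$ have the same sign $s_i$.

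It follows that $z_i^{k+1}=b_i(s_i)$, trivially in case (a) and by (F1) in case (b). Moreover,

$$\Phi=2p(r-\mu s_i)-\frac{\mu}{|r|}\beta^2e^2\qquad(i\in N).\tag{3.10}$$

For large $k$, the point $x^{k+1}$ satisfies each equation of the system

$$A_Ux=\lim_jA_Ux^j,\qquad a_i^\top x=b_i(s_i)+\mu s_i\quad(i\in N)$$

to within $\eta$. As $\mu$ is fixed, there are finitely many systems of this form, and each inconsistent one has a positive minimal residual. If $\eta$ is chosen small enough, the system is therefore consistent.

Fix one solution of each consistent system. Let $\xi$ be the solution of the present one, and put $d=x^{k+1}-\xi$. Then $d$ is bounded uniformly in $k$, $A_Ud=\mathcal E_k$, and $a_i^\top d=r-\mu s_i$ for $i\in N$. Write

$$W_{k+1}=2\langle\lambda^{k+1},A_Jd\rangle+\sum_{i\in J}w\,(\Phi-2p\,a_i^\top d).$$

The first term is $\mathcal E_k$ by (3.6). For $i\in N$, the bracket has modulus at most $2e^2$ by (3.10). For $i\notin N$ it is $O(1+e^2)$, which is $O(\alpha^2+e^2)$ because $\alpha^2+e^2\ge\eta^2$. This proves (3.9).

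**Step 4: linear decay.** By (3.8) and (3.9),

$$W_{k+1}-W_k\ge c_k|W_{k+1}|-\mathcal E_k\qquad(k\ge1),$$

where $c_k$ equals a fixed $c\in(0,1)$ if $k+1$ is good, and $0$ otherwise. Hence

$$[W_k]_+\le(1-c_k)[W_{k+1}]_++\mathcal E_k,\qquad(1+c_k)[-W_{k+1}]_+\le[-W_k]_++\mathcal E_k .$$

Iterate the first inequality from $k$ to $l$ and let $l\to\infty$. The product of the factors $1-c_j$ decays exponentially in $l$, whereas $[W_l]_+\le R^2\|w^l\|_1$ is subexponential. Thus $[W_k]_+=\mathcal E_k$.

The second inequality shows that $[-W_k]_+$ is bounded. Iterating it from $\lfloor c_0k/2\rfloor$ to $k$ passes at least $c_0k/2$ good indices, so $[-W_k]_+=\mathcal E_k$. By (3.8), $D_k=\mathcal E_k$.

**Step 5: conclusion.** We have $|w_i^{k+1}-w_i^k|\le\kappa w|\alpha|\le\kappa\sqrt{wD_k}=\mathcal E_k$. Thus $w^k=\bar w+\mathcal E_k$, and $\bar w\ne0$ by (3.4). This proves assertion 1.

For $i\in I$, both $\alpha$ and $e$ are $\mathcal E_k$. Therefore

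$$r_i^{k+2}=\frac{\lambda_i^{k+1}}{w_i^{k+1}}+\mathcal E_k=\frac gG\,p+\mathcal E_k=r_i^{k+1}+\mathcal E_k,$$

so $r_i^k$ converges R-linearly. Along the good indices we eventually have $|r|-\mu=\alpha\to0$. This proves assertion 2.

By (F1), $A_Ix^k$ converges R-linearly, and $L_{U\cup I}$ is the set (3.2) with $L=L_U$. The vectors $\delta y_J^{k+1}/\Gamma_k$ tend to the vector with entries $\mu\bar w_is_i$ on $I$ and zeros elsewhere. By (3.3), this limit is orthogonal to $A_J\ker A_U$. Hence $\sum_{i\in I}\bar w_is_i(a_i^\top x-b_i(s_i))$ is constant on $L_U$. On the set (3.2) it equals $\mu\sum_{i\in I}\bar w_i$, so only one value of $\mu$ makes that set nonempty. Thus $L_{U\cup I}\in\mathcal F$. ∎

### 3.3. The consistent remainder

When the remaining rows are consistent, we can use Rockafellar's interpretation of ALM as a dual proximal point method [17]. The additional task is to show that their penalties stay bounded.

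**Lemma 3.3.** *Let $U$ be settled and suppose that $Y=\{x\in L_U:A_Jx\in C_J\}$ is nonempty. Then $\sigma_J^k$ is eventually constant, $r_J^k=\mathcal E_k$, and $x^k$ converges R-linearly to the minimizer of $F$ on $Y$.*

*Proof.* Let $X(y)$ minimize $F+\langle y,A_J\,\cdot\,\rangle$ on $L_U$. The map $X$ is affine. Projecting (2.1) onto $\ker A_U$ and using $\operatorname{dist}(x^k,L_U)=\mathcal E_k$ gives $x^k=X(y_J^k)+\mathcal E_k$. This settles the case $J=\emptyset$.

Otherwise, let $h_J$ be the support function of $C_J$ and put $\mathcal M=\partial h_J-A_JX$. This operator is monotone, and its graph is a finite union of polyhedra. Its zeros are the multipliers of the problem $\min_YF$. They exist, and $X$ maps each of them to the minimizer.

With $\zeta^k=A_J(x^k-X(y_J^k))=\mathcal E_k$, we have $\zeta^k-r_J^k\in\mathcal M(y_J^k)$. For a zero $y^*$,

$$y_J^k-y^*+\Sigma_k\zeta^{k+1}=(y_J^{k+1}-y^*)+\Sigma_k(\zeta^{k+1}-r_J^{k+1}).$$

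Take squared $\Sigma_k^{-1}$-norms and use monotonicity. If $d_k$ is the $\Sigma_k^{-1}$-distance from $y_J^k$ to the zeros of $\mathcal M$, then $\Sigma_{k+1}\succeq\Sigma_k$ gives

$$d_{k+1}^2+\|\zeta^{k+1}-r_J^{k+1}\|_{\Sigma_k}^2\le\bigl(d_k+\sqrt{S_k}\,\|\zeta^{k+1}\|\bigr)^2.\tag{3.11}$$

Suppose $S_k\to\infty$. Then (3.11) gives $d_k=o(\sqrt{S_k})$ and $\|r_J^{k+1}\|_{\Sigma_k}^2=o(S_k)$. A row of $J$ whose penalty increases has $|r_i^{k+1}|>\nu/\Delta$, and hence $\sigma_i^{k+1}\le\Delta\sigma_i^k=o(S_k)$. So the largest penalty in $J$ is eventually constant, a contradiction.

Thus $S_k$ is bounded. By (3.11), $d_k$ converges and $r_J^k\to0$, so $\sigma_J^k$ is eventually constant. Robinson's theorem [15] states that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz. Applied to $\mathcal M^{-1}$ at $0$, it gives $c>0$ with $c\,d_{k+1}\le\|\zeta^{k+1}-r_J^{k+1}\|_{\Sigma_k}$ for large $k$. Then $\sqrt{1+c^2}\,d_{k+1}\le d_k+\mathcal E_k$, so $d_k=\mathcal E_k$. The claims follow from (3.11) and $x^k=X(y_J^k)+\mathcal E_k$. ∎

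### 3.4. Convergence of Algorithm 1 on infeasible QPs

**Theorem 3.4 (Convergence to the strict violation).** *Let (QP) be infeasible and $\theta\le1/(\chi\Delta)$. Suppose that all constraints are equalities, or that $\Delta\ge\Delta_0$. Then, for every initialization of Algorithm 1, the following hold:*

1. *$r_i^k\to r_i^\star$ R-linearly for every row with $|r_i^\star|>\nu/\Delta$.*
2. *$\delta y^k/\|\delta y^k\|_1$ converges R-linearly to an optimal certificate with support $\{i:|r_i^\star|=\nu\}$.*
3. *If every nonzero entry of $r^\star$ has modulus greater than $\nu/\Delta$, then*
$$r^k\to r^\star\qquad\text{and}\qquad x^k\to\operatorname*{argmin}_{x\in X^\star}\Bigl\{f(x)+\tfrac12\|x-\hat x\|_{\Sigma_{\rm x}^{-1}}^2\Bigr\}$$
*R-linearly. The penalties of the rows with $r_i^\star=0$ are eventually constant. The others satisfy $\sigma_i^k\sim c_i(\Delta|r_i^\star|/\nu)^k$ with $c_i>0$.*

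*Proof.* Each iteration multiplies some penalty by $\Delta$, so $\prod_i\sigma_i^k\ge\Delta^k\prod_i\sigma_i^0$. Lemma 3.2 therefore applies to $U=\emptyset$. Apply it repeatedly for as long as $\liminf S_k^{1/k}>1$. This produces disjoint nonempty sets $I_1,\dots,I_t$ with levels $\mu_1,\dots,\mu_t$. Let $U$ be their union and $J$ its complement.

The penalties in $I_j$ are asymptotic to positive multiples of $\Gamma_k(\mu_j)$. Those in later sets and in $J$ are $o(\Gamma_k(\mu_j))$. Since $\Gamma_k$ is nondecreasing in $\mu$, we have $\mu_1>\dots>\mu_t$. Also $\limsup\kappa_k\le\Delta/\mu_1$ and $\Gamma_k(\mu_t)$ grows exponentially, so $\mu_t>\mu_1/\Delta$.

Since the construction has stopped, there is a subsequence along which $\sigma_i^k/\sigma_i^{k-1}\to1$ for all $i\in J$. Otherwise the product of these penalties would grow exponentially. Refine the subsequence so that $(x^k,r^k)\to(\bar x,\tilde r)$. By (3.1), $|\tilde r_i|\le\|\tilde r\|_\infty/\Delta$ on $J$, and hence $\|\tilde r\|_\infty=\mu_1$.

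Let $\bar r=v(\bar x)$. On $U$ it equals $\lim r_U^k$, by (F1). On $J$ we have $|\bar r_i|\le|\tilde r_i|\le\mu_1/\Delta$. Lemma 2.2 with $\tau=\mu_1/\Delta$ now gives

$$\mu_1=\nu,\qquad U=\{i:|r_i^\star|>\nu/\Delta\},\qquad\bar r_U=r_U^\star .$$

This proves assertion 1.

By the first application of Lemma 3.2, $\delta y^{k+1}/\Gamma_k(\nu)$ converges R-linearly to a vector with support $I_1=\{i:|r_i^\star|=\nu\}$ and with the signs of $r^\star$ there. Let $\lambda^\star$ be its normalization. Since $A^\top\delta y^k$ is bounded, $A^\top\lambda^\star=0$. For $x\in X^\star$, the signs give $h(\lambda^\star)=\langle\lambda^\star,Ax-r^\star\rangle=-\nu$. This proves assertion 2.

Under the hypothesis of assertion 3 we have $r_J^\star=0$, so $X^\star=\{x\in L_U:A_Jx\in C_J\}$ and Lemma 3.3 applies. For $i\in U$, the factors in (3.1) then converge R-linearly to $\Delta|r_i^\star|/\nu$, which gives the asymptotics of $\sigma_i^k$. ∎

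**Corollary 3.5 (Minimal conflicts).** *Fix $A$, the set of equality rows, and the set of finite bounds. For almost all values of these bounds that make (QP) infeasible, the certificate in Theorem 3.4 is supported on an inclusion-minimal infeasible set of rows.*

*Proof.* Every vector of $\ker A^\top$ is a sum of nonzero vectors of minimal support in $\ker A^\top$ whose nonzero entries agree with it in sign [16]. Both $h$ and $\|\cdot\|_1$ are additive over such a sum. Every optimal certificate is therefore a convex combination of optimal certificates of minimal support.

There are finitely many normalized vectors of minimal support. Their values of $h$, when finite, are distinct linear functions of the bounds. Outside finitely many hyperplanes, the optimal certificate is thus unique and has minimal support. Any proper subset of its rows is linearly independent, and hence feasible. ∎

**Remark 3.6 (Moving centers).** Assertions 1 and 2 of Theorem 3.4 use the objective and step 2 only through the boundedness of $x^k$ and $A^\top y^k$. They therefore also hold for the convex variant of QPALM, which moves the center at every iteration, on any run with bounded $x^k$.

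## 4. The role of the parameters

In both examples below, $f=0$, $\Sigma_{\rm x}$ is the identity, $x^0=\hat x^0=0$, $y^0=0$ and $r^0=v(0)$. Subproblems are solved exactly, and $\varepsilon_0$ is so small that the center never moves.

### 4.1. The growth factor

The factor $\Delta$ determines how small a violation the method can resolve.

**Example 4.1 (The level $\nu/\Delta$ is sharp).** Let $\nu>\Delta$ and $0<\eta\le\nu/\Delta-1$. Take the rows

$$x_1=-\nu,\qquad x_1=\nu,\qquad x_2=-1,\qquad x_2=1$$

with initial penalties $1,1,1,1+\eta$. Here $X^\star=\{0\}$, and $x_1^k=0$ by symmetry. While the last two penalties are unchanged, $x_2^{k+1}=(x_2^k+\eta)/(3+\eta)$. Their residuals then stay below $1+\eta\le\nu/\Delta$, so these penalties never change.

Thus $x_2^k\to\eta/(2+\eta)\ne0$. The last two residuals miss their strict values, whose modulus $1$ can be arbitrarily close to $\nu/\Delta$.

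### 4.2. The decrease test

**Example 4.2 (Oscillation with the default parameters).** Let $N\ge4$, $\Delta=N^2$ and $2/(N-1)\le\theta<1$. For $N=10$ this includes the defaults of [8]. Take the row $x=0$ and $N$ copies of the row $x=1$, all with the same initial penalty, at least $1$. Then $X^\star=\{1/2\}$.

Let $s_k$ be the penalty of the first row and $s_k'$ the sum of the others. Then

$$x^{k+1}=\frac{x^k+s_k'}{1+s_k+s_k'}\in[0,1],$$

which is within $1/(N+2)$ of $s_k'/(s_k+s_k')$.

Suppose $s_k'/s_k=N$ and $x^k<2/(N+1)$, as holds for $k=0$. Then $1-x^{k+1}<2/(N+1)$. The residuals of the $N$ copies have fallen below $2/(N-1)$ times their previous modulus, so their penalties are kept. The residual of the first row has increased and is the largest, so its penalty is multiplied by $N^2$. Hence $s'_{k+1}/s_{k+1}=1/N$.

The same argument with the roles exchanged restores the initial situation at iteration $k+2$. The iterates have the two cluster points $1/(N+1)$ and $N/(N+1)$.

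**Remark 4.3 (A remedy).** In the test of (1.1), replace $|r_i^k|$ by $\min_{j\le k}|r_i^j|$. The proof of Lemma 2.1 is unchanged. Each row can now pass the test with $|r_i^{k+1}|>\nu/\Delta$ only finitely often, so (3.1) eventually holds. With this change, Theorem 3.4 is valid for every $\theta\in[0,1)$.

### 4.3. The cap

The implementation in [8] scales the constraints and caps the penalties, by default at $10^9$. Our results refer to the scaled constraints and to the rule without the cap. The capped and uncapped iterations coincide until a penalty reaches the cap, which with the default values can take only a few iterations. We make no claim about the accuracy reached by then, or about floating-point behavior.

## 5. Conclusion

Raising each penalty in proportion to its residual turns an augmented Lagrangian method into a lexicographic minimax method on infeasible problems. Under the conditions of Theorem 3.4, the penalties separate into groups whose growth factors are proportional to the strict violations. The fastest group carries an optimal certificate, and the objective selects a point once all violations have been fixed.

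For inequality constraints we have shown only that $\Delta\ge\Delta_0$ is sufficient. Whether every $\Delta>1$ works, as it does for equalities, remains open.

## Appendix A. Proof of Lemma 2.1

By (F2), for $k\ge1$ we can write

$$\delta y^{k+1}=\Omega_k(Ax^{k+1}-b^k)$$

with $\Omega_k$ diagonal and nonnegative. If $r_i^{k+1}=0$, we take $(\Omega_k)_{ii}=0$. Otherwise $b_i^k$ is a finite bound of row $i$, and $|r_i^{k+1}|\le|a_i^\top x^{k+1}-b_i^k|$. Subtracting consecutive instances of (2.1) gives $x^{k+1}=\mathcal T_k(x^k)+\mathcal E_k$, where

$$\mathcal T_k(x)=\operatorname*{argmin}_\xi\ \|\xi-x\|_H^2+\|A\xi-b^k\|_{\Omega_k}^2 .$$

The map $\mathcal T_k$ is a convex combination, with coefficients independent of $x$, of the $H$-orthogonal projections onto members of $\mathcal A$. This is a form of a known property of weighted least squares [3]. To prove it, add one term $\omega(a^\top\xi-b)^2$ to a strongly convex quadratic on an affine set. If $a^\top\xi$ is constant on the set, the minimizer does not move. Otherwise, the Sherman–Morrison formula shows that it moves to a convex combination of the old minimizer and the minimizer subject to $a^\top\xi=b$. The coefficients do not depend on the linear part of the quadratic. Eliminating the penalty terms one at a time proves the claim.

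Meshulam [12] proved that every sequence generated by successive orthogonal projections onto members of a finite family of affine subspaces of a Euclidean space is bounded. The images of $0$ under all finite products of these projections then form a bounded set. If they did not, nonexpansiveness would allow us to concatenate such products into an unbounded sequence.

Since the projections are affine, $\mathcal T_k\cdots\mathcal T_1(0)$ lies in the convex hull of this bounded set. The maps $\mathcal T_k$ are nonexpansive in $\|\cdot\|_H$ and the errors are summable, so $(x^k)$ is bounded. Hence $(r^k)$ is bounded, and so is $(A^\top y^k)$ by (2.1).

Finally, let $\xi^k$ minimize $\|\xi\|^2+\|A\xi-b^k\|_{\Omega_k}^2$. By the same convex-combination property, $\xi^k\in\operatorname{conv}\{\Pi_L(0):L\in\mathcal A\}$. Moreover,

$$A^\top\Omega_kA(x^{k+1}-\xi^k)=A^\top\delta y^{k+1}+\xi^k=O(1),$$

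so $\|A(x^{k+1}-\xi^k)\|_{\Omega_k}=O(1)$.

Choose a row $i$ and a subsequence along which $|r_i^{k+1}|=\|r^{k+1}\|_\infty\to\limsup_j\|r^j\|_\infty$. Since $\theta<1$, this row eventually takes the second branch of (1.1) along the subsequence, so $\sigma_i^k\to\infty$. Along the subsequence we then have $(\Omega_k)_{ii}\to\infty$, and therefore $a_i^\top(x^{k+1}-\xi^k)\to0$. Consequently

$$|r_i^{k+1}|\le|a_i^\top\xi^k-b_i^k|+o(1)\le R/2+o(1).\qquad∎$$
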